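# RECOVERING GAUSSIAN CAUSAL TREES BY CLIPPING THE ROWS OF A MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the theorem of Xu and Pearl that a normal tree model with hidden variables can be recovered, in topology and in parameters, from the correlations of its visible variables. We divide every variable by its covariance with one visible variable, and describe each node by its covariances with the rescaled visible variables. The vector of a node's parent is then found by lowering the largest entries of the node's own vector to the next largest value. This one rule yields the hidden nodes, the links and the conditional distributions. Correlations of either sign, nodes of any degree and visible internal nodes need no separate treatment.

## I. INTRODUCTION

A causal tree explains the dependencies among visible variables by means of hidden variables that link them into a tree. Following the work on bi-valued variables in [Pearl, 1986], it was shown in [Xu and Pearl, 1987] that a normal tree of this kind is determined by the visible correlations. That proof decomposes triplets, classifies 4-tuples, calls on Pearl's procedure to assemble the tree, and then solves for the links between hidden nodes.

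The shortest later proof known to us is that of [Zwiernik, 2017, Theorem 4]. Correlations multiply along paths, so $d_{ij}=-\log|\rho_{ij}|$ is a tree metric, and a tree metric determines its tree [Buneman, 1971]. The difficulty lies in this last theorem, which is usually proved in one of three ways:

- by showing that 4-tuples determine a tree, and then computing the link lengths [Semple and Steel, 2003];
- by detecting siblings, merging them and updating the distances [Ni and Tatikonda, 2008; Choi et al., 2011];
- by passing to an ultrametric matrix and splitting it recursively [Gusfield, 1997; Yao et al., 2024].

The logarithm also discards the signs, which then need an argument of their own [Moharrer et al., 2016].

In this paper these stages are replaced by one rescaling (Section II.B) and one comparison of a node with its parent (Section IV). Together they make up the whole proof of recovery, which uses no result about tree metrics. Section III derives the criterion of Xu and Pearl for triplets from the same rescaling.

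Several ingredients are old. The rescaled model is the Brownian motion tree of [Felsenstein, 1973], whose covariances are described in [Sturmfels et al., 2019]. Our matrix $K$ is a signed, multiplicative form of the transform of [Farris et al., 1970], and its reciprocal entries appear in equation (16) of Xu and Pearl. The fact that one row of an ultrametric matrix lists the ancestors of a leaf is used in [Gusfield, 1997]. Naming a node by its relations to the leaves is the idea behind the tight span [Dress, 1984]. Our contribution is to apply the transform to the variables themselves, hidden ones included, and to replace the reconstruction by an explicit formula for the parent of a node.

## II. THEORETICAL BACKGROUND

### A. Definitions and the Recovery Problem

Let the *visible* variables $x_1,\dots,x_n$ have a nonsingular normal distribution with correlations $\rho_{ij}$. Their means and variances are observable, so we standardize them to 0 and 1.

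A *tree representation* is a finite tree whose nodes are jointly normal variables of positive variance, namely the $x_i$ and some *hidden* variables, with joint distribution

$$f(r)\prod_{u\to v} f(v\mid u). \tag{1}$$

Here $r$ is a root, and the links $u\to v$ point away from it. Any node can serve as the root, because the identity $f(u)f(v\mid u)=f(v)f(u\mid v)$ moves the root across a link. We assume:

a. Every hidden node has at least three neighbors.

b. Linked variables have nonzero correlation.

c. Linked variables do not have correlation $\pm1$.

Assumptions (a) and (b) are those of Xu and Pearl, and (c) holds whenever (1) has a density. Assumption (c) is used only in Section IV, where we also explain what happens without it. We do not require the visible variables to be leaves.

Replacing a hidden variable $w$ by $\alpha w+\beta$, with $\alpha\ne0$, gives another representation of the same visible distribution. The problem is to show that this is the only ambiguity, and to compute the tree and every $f(v\mid u)$ from the $\rho_{ij}$. From now on the hidden variables have mean 0 and the root is $x_1$.

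### B. A Rescaling of Normal Trees

For centered, jointly normal $u$ and $v$, the distribution $f(v\mid u)$ is normal, with a mean $a_vu$ and a variance that does not depend on $u$. Hence (1) says that

$$v=a_vu+e_v \qquad\text{for each link } u\to v, \tag{2}$$

where $x_1$ and the $e_v$ are independent, centered normal variables. By (b), $a_v\neq0$.

Put $s_v=\operatorname{Cov}(v,x_1)$. Then $s_{x_1}=1$, and (2) gives $s_v=a_vs_u$, so no $s_v$ is zero. Dividing (2) by $s_v$, and noting that $s_{x_i}=\rho_{1i}$, proves the following.

**Theorem 1:** Under (b), the variables $y_v=v/s_v$ satisfy

$$y_v=y_u+\varepsilon_v \qquad\text{for each link } u\to v, \tag{3}$$

where $x_1$ and the noises $\varepsilon_v=e_v/s_v$ are independent. The rescaled visible variables $y_i=x_i/\rho_{1i}$ have the observable covariance matrix

$$K_{ij}=\frac{\rho_{ij}}{\rho_{1i}\,\rho_{1j}},\qquad 1\le i,j\le n. \tag{4}$$

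We write $\theta_v=\operatorname{Var}\varepsilon_v$. Assumption (c) says that every $\theta_v$ is positive.

## III. TRIPLETS WITH ONE HIDDEN CENTER

A triplet is *star-decomposable* if it has a representation, subject to (b), in which one hidden variable $w$ is linked to $x_1,x_2,x_3$. As in Xu and Pearl, $w$ may coincide with a visible variable. For a star, (3) reads

$$y_w=x_1+\varepsilon_w,\qquad y_2=y_w+\varepsilon_2,\qquad y_3=y_w+\varepsilon_3.$$

Thus $\operatorname{Var}y_w=K_{23}$, and the three noise variances are

$$K_{23}-1,\qquad K_{22}-K_{23},\qquad K_{33}-K_{23}.$$

These numbers must be nonnegative. Conversely, if they are nonnegative, independent normal noises with these variances define a star in which $(y_1,y_2,y_3)$ has covariance matrix $K$. The variables $\rho_{1i}y_i$ then have the given distribution.

The standardized center $w=y_w/\sqrt{K_{23}}$ has $\rho_{1w}=1/\sqrt{K_{23}}$, and $\rho_{iw}=\rho_{1i}\sqrt{K_{23}}$ for $i=2,3$. Substituting (4) gives the criterion.

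**Theorem 2:**

1. A normal triplet with nonzero correlations is star-decomposable if and only if $1\le K_{23}\le\min(K_{22},K_{33})$, that is,
$$\rho_{12}\rho_{13}\rho_{23}>0\quad\text{and}\quad|\rho_{jk}|\ge|\rho_{ij}\rho_{ik}|\quad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$
2. In that case $f(x_i\mid w)=N(\rho_{iw}w,\,1-\rho_{iw}^2)$, with $w$ and $\rho_{iw}$ as above, and $\rho_{iw}^2=\rho_{ij}\rho_{ik}/\rho_{jk}$.

**Discussion:**

1. The criterion involves correlations only, with no third-order constraint of the kind needed for bi-valued variables. It therefore also decides whether the covariance matrix of a non-normal triplet can be matched by a normal star, which is Theorem 3 of Xu and Pearl.

2. Xu and Pearl print the inequalities without absolute values. These are needed, as in [Shiers et al., 2016, Example 1]. The star with $\rho_{1w}=\rho_{2w}=-\rho_{3w}=\frac12$ has $\rho_{13}=-\frac14<-\frac1{16}=\rho_{12}\rho_{23}$.

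## IV. RECOVERING THE WHOLE TREE

Take any representation satisfying (a), (b) and (c). To each node $v$ attach the vector, the number and the set

$$c_v=\big(\operatorname{Cov}(y_v,y_i)\big)_{i=1}^n,\qquad t_v=\operatorname{Var}y_v,\qquad D_v=\{i: x_i\text{ is }v\text{ or a descendant of }v\}.$$

The vector of $x_i$ is known, since it is row $i$ of $K$. For a nonconstant vector $c$, let $\operatorname{clip}(c)$ be the result of lowering all its largest entries to its next largest value. For instance, $\operatorname{clip}(1,2,3,3)=(1,2,2,2)$. We show that clipping leads from each node to its parent.

*The change along a link.* By (3), $y_i$ is $x_1$ plus the noises on the path from the root to $x_i$, and $\varepsilon_v$ is among these noises exactly when $i\in D_v$. So for each link $u\to v$,

$$c_v=c_u+\theta_v\mathbf 1_{D_v},\qquad t_v=t_u+\theta_v, \tag{5}$$

where $\mathbf 1_D$ is the indicator vector of $D$. Moreover,

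$$\emptyset\neq D_v\subsetneq D_u. \tag{6}$$

Indeed, a childless node is visible by (a), so no $D_v$ is empty. If $u$ is visible, its own index lies in $D_u\setminus D_v$. If $u$ is hidden, it has a second child $v'$ by (a), and $D_{v'}\subseteq D_u\setminus D_v$.

*The parent rule.* We claim that the largest entry of $c_v$ is $t_v$, and that it occurs exactly on $D_v$. This is true at the root, whose vector is $(1,\dots,1)$. If it is true at $u$, and $u\to v$ is a link, then by (5) the entries of $c_v$ are

$$\begin{cases} t_u+\theta_v=t_v & \text{on } D_v,\\ t_u & \text{on } D_u\setminus D_v,\\ \text{less than } t_u & \text{elsewhere.}\end{cases}$$

The first two sets are nonempty by (6), and $\theta_v>0$. This proves the claim for $v$. It also shows that the next largest value of $c_v$ is $t_u$, so clipping subtracts exactly $\theta_v\mathbf 1_{D_v}$:

$$\operatorname{clip}(c_v)=c_u. \tag{7}$$

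*Each node appears once.* By (7), repeated clipping of row $i$ runs through the vectors on the path from $x_i$ to the root, where it stops. Every node lies on such a path, since $D_v\ne\emptyset$. If $c_v=c_{v'}$, the claim gives $D_v=D_{v'}$. Then $v$ and $v'$ lie on a common path from the root, and (6) forces $v=v'$.

The topology is therefore determined. Finally, (3) and (5) give $f(y_v\mid y_u)=N(y_u,\,t_v-t_u)$, and $v=s_vy_v$. This completes the proof of the main theorem.

**Theorem 3:** Suppose that $x_1,\dots,x_n$ have a tree representation satisfying (a), (b) and (c). Form $K$ by (4).

1. The nodes correspond one-to-one to the distinct vectors obtained from the rows of $K$ by clipping zero or more times. Row $i$ corresponds to $x_i$, and the links join each nonconstant vector $c$ to $\operatorname{clip}(c)$.

2. Let $t_v$ be the largest entry of the vector of $v$. On each link $u\to v$,
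$$f(v\mid u)=N\!\Big(\frac{s_v}{s_u}\,u,\;\; s_v^2\,(t_v-t_u)\Big).$$
Here $s_{x_i}=\rho_{1i}$, while for a hidden variable $w$ the number $s_w\neq0$ is its arbitrary scale.

Hence the representation is unique, apart from the names of the hidden variables and the substitutions $w\mapsto\alpha w+\beta$ with $\alpha\neq0$.

As an illustration, let $\rho_{12}=\frac12$, $\rho_{14}=\rho_{24}=\frac13$ and $\rho_{13}=\rho_{23}=\rho_{34}=-\frac12$. Then

$$K=\begin{pmatrix}1&1&1&1\\1&4&2&2\\1&2&4&3\\1&2&3&9\end{pmatrix}.$$

Clipping produces two new vectors, which are the hidden nodes in Figure 1. Each link is marked with the amount clipped, which is its noise variance $\theta_v$.

```
x1 (1,1,1,1) --1-- w1 (1,2,2,2) --1-- w2 (1,2,3,3) --6-- x4 (1,2,3,9)
                        |                  |
                        2                  1
                        |                  |
                   x2 (1,4,2,2)       x3 (1,2,4,3)
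```

**Figure 1**

**Discussion:**

1. The 4-tuple equalities of Xu and Pearl that involve $x_1$ appear as ties within a row. In Figure 1, $K_{23}=K_{24}$ is their equality $\rho_{13}\rho_{24}=\rho_{14}\rho_{23}$.

2. If the $m$ hidden variables are standardized, then $s_w=\pm t_w^{-1/2}$. This gives exactly the $2^m$ sign choices counted in [Moharrer et al., 2016].

3. If (c) fails on a link, its two ends are multiples of each other and can be merged. Merging preserves (2), (a) and (b), and it never identifies two visible variables, since their distribution is nonsingular. Theorem 3 then recovers the tree with all such links contracted. This covers the boundary case of Xu and Pearl in which a center coincides with a leaf. No more can be recovered, because contraction does not change the visible distribution.

## V. CONCLUSIONS

The recovery theorem for normal causal trees rests on two facts. After each variable is divided by its covariance with a visible root, every link adds independent noise. That noise raises some, but not all, of the largest entries of the parent's covariance vector, so the step can be undone by clipping. The topology, the link parameters and the exact ambiguity in the hidden variables all follow from this one rule.
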